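\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\calS{\mathcal{S}}
\newcommand\ind[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator\hop{hop}

\title{Narrow one-layer transformers need $n^{\Theta(k)}$ heads\\ for the $k$-hop induction heads task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random restriction argument shows that a one-layer transformer with logarithmic precision, embedding dimension $n^{1-\epsilon}$, and an arbitrary decoder needs $n^{\Theta(k)}$ heads to solve the $k$-hop induction heads task, for all $k$ between a large constant and $\frac12\log_2 n$.
The same argument gives an explicit function that needs $n^{\Theta(\log n)}$ heads in one layer, but only one head per layer in two.
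\end{abstract}

\section{Introduction}

Induction heads~\citep{elhage2021,olsson2022} predict a token by finding what followed the current token the last time it appeared.
\citet{sanford2024depth} iterate this operation to obtain the \emph{$k$-hop induction heads task}.
\begin{itemize}
\item The input is a string $\sigma\in\Sigma^n$. One hop leads from position $i$ to position
$\hop(i)=1+\max\{j<i:\sigma_j=\sigma_i\}$, and is undefined if there is no such $j$.
\item The $i$-th output is the token reached from position $i$ after $k$ hops, or $\bot$ if one of these hops is undefined.
\end{itemize}
For $|\Sigma|\le n$, they solve the task with $\lfloor\log k\rfloor+2$ causally masked layers, each with one head and constant embedding dimension.
(Throughout, $\log$ has base two.)

For a single layer, \citet{sanford2024one} proved that the $1$-hop task on three symbols requires $hmp=\Omega(n)$, where $h$ counts the heads, $m$ is the embedding dimension, and $p$ is the number of bits of precision.
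Their bound charges equally for heads and for dimensions, and for their task this is accurate: one head of dimension $n$ suffices, and so do $O(n)$ heads of constant dimension.
But the two resources enter the model differently.
The outputs of the heads are \emph{added}, so the decoder receives only $m$ numbers however large $h$ is.
With $m=n$, one head can pass the whole input to the decoder, and thus solve any task.
Can heads always take the place of dimensions?

In this note, we show that they cannot, even at a polynomial rate of exchange.
If $m\le n^{1-\epsilon}$ and $2\le k\le\frac12\log n$, then the $k$-hop task on $n$ symbols requires $h4^p\ge n^{\Omega(k)}$ (Theorem~\ref{thm:main}).
On the other hand, $n^{2k+1}$ heads suffice with $m=4$ and $p=O(\log n)$.
For fixed $k$, polylogarithmic $m$, and a large enough polylogarithmic alphabet, we find the exact exponent: the least possible value of $h4^p$ is $n^k$ up to polylogarithmic factors (Theorem~\ref{thm:sharp}).
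Finally, a function that two layers compute with one head each requires $h4^p=n^{\Theta(\log n)}$ in one layer when $m\le n^{1-\epsilon}$ (Theorem~\ref{thm:depth}).
For this function, the superpolynomial cost can be paid either in heads or in precision, so the exponential dependence on $p$ cannot be removed in general.

Earlier one-layer lower bounds based on communication complexity~\citep{sanford2023,sanford2024one,peng2024}, VC dimension~\citep{kozachinskiy2024}, or polynomial degree~\citep{hsu2026,hsuxu2026} do not exclude a number of heads that is linear in the bit length of the input.
For linear decoders and exact arithmetic, \citet{rajaraman2026} show that $k$-hop needs $k$ heads, and show by counting that most Boolean functions need exponentially many.
They ask for explicit hard functions, and for one that forces depth.
Theorem~\ref{thm:depth} gives a function that forces depth in our model, which is incomparable with theirs.
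\citet{amsel2024} prove exponential lower bounds on the number of low-rank heads needed to approximate a function of high-dimensional real vectors, without a general decoder.
To our knowledge, the bounds here are the first superpolynomial ones on the number of heads for explicit tasks with an arbitrary decoder.

The proof uses the Gumbel-max identity~\citep[see][]{maddison2014} to write a softmax head as an average of hard attention heads, which we then simplify by fixing most of the input at random.
The plan of restricting first and then using a multiparty argument is due to \citet{razborov1993}, who applied it to depth-three circuits.
The final counting step follows \citet{nechiporuk1966} and the simultaneous message lower bounds of \citet{pudlak1997} and \citet{babai2003}.
Restrictions were applied to hard attention by \citet{hahn2020}, and to top-$k$ attention by \citet{ding2026}, who also uses the function of \citet{andreev1987} that appears in Theorem~\ref{thm:depth}.

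\section{Transformer model}

A \emph{head} with embedding dimension $m$ consists of arbitrary functions $Q,K,V\colon[n]\times\Sigma\to\R^m$.
Its output at position $i$ is
\[
\sum_{j=1}^n\alpha_{i,j}V(j,\sigma_j),
\qquad\text{where}\qquad
\alpha_{i,j}=\frac{\exp\langle Q(i,\sigma_i),K(j,\sigma_j)\rangle}{\sum_{j'=1}^n\exp\langle Q(i,\sigma_i),K(j',\sigma_{j'})\rangle}.
\]
A \emph{one-layer transformer} consists of heads $(Q_t,K_t,V_t)_{t=1}^h$ and an arbitrary decoder $\psi$.
Its $i$-th output is $\psi(i,\sigma_i,Z_i)$, where $Z_i\in\R^m$ is the sum of the outputs of the heads at position $i$.
This is the model of \citet{sanford2024one}, with the input encoding absorbed into the other functions.
To convert back, use one extra coordinate to carry $\sigma_i$.

For an integer $p\ge1$, the transformer has \emph{precision $p$} if
\begin{itemize}
\item every value vector satisfies $\|V_t(j,s)\|_\infty\le2^p$, and
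\item on every input, $\psi(i,\sigma_i,z)=\psi(i,\sigma_i,Z_i)$ whenever $\|z-Z_i\|_\infty\le2^{-p}$.
\end{itemize}
The precision analysis of \citet[Appendix~A]{sanford2024one} also relies on these two properties.
The second one says that the decoder tolerates every small error, rather than the errors of one particular rounding rule.

Our lower bounds place no restriction on queries and keys.
They use only the output at position $n$, so they also hold with a causal mask.

\section{Number of heads for the $k$-hop induction heads task}

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there is a $c>0$ such that the following holds for all sufficiently large $n$ and all $2\le k\le\frac12\log n$.
If a one-layer transformer with $h$ heads, precision $p$, and embedding dimension $m\le n^{1-\epsilon}$ solves the $k$-hop task on length-$n$ inputs over $n$ symbols, then
\[
h4^p\ge n^{ck}.
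\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $k,n\ge2$ and $D=4^{k+1}km\log n$.
If a one-layer transformer with $h$ heads, precision $p$, and embedding dimension $m$ solves the $k$-hop task on length-$n$ inputs over at least $D^{2k}$ symbols, then
\[
h4^p\ge\frac{n^k}{D^{2k^2}}.
\]
\end{theorem}

The matching construction is proved in Appendix~\ref{sec:constructions}.

\begin{proposition}\label{prop:upper}
The $k$-hop task over $q$ symbols is solved by a one-layer transformer with $h\le n^kq^{k+1}$, $m=4$, and $p=\max\{2,\lceil\log q\rceil\}$.
If $k,q\le n$, its queries and keys have $O(\log n)$-bit integer entries.
\end{proposition}

In particular, for $p=O(\log n)$, the optimal number of heads in Theorem~\ref{thm:main} is $n^{\Theta(k)}$ once $k$ exceeds a constant.
The lower bounds do not constrain $h$ when $p\ge\frac k2\log n$, and we do not know whether such precision reduces the number of heads needed for $k$-hop.

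\subsection{Lookup frames}

A \emph{lookup frame} for a task is a family of inputs of the following form.
The positions are divided into a \emph{fixed part}, which contains position $n$ and has prescribed tokens, and \emph{blocks} $B_0,B_1,\dots,B_r$.
For $i\in[r]$, block $B_i$ has $b_i$ possible fillings by tokens, indexed by $x_i\in[b_i]$.
Block $B_0$ has a filling for each table $A\colon[b_1]\times\dots\times[b_r]\to\{0,1\}$.
We require that the correct $n$-th output on the resulting input $\sigma(x,A)$ is $A(x)$.
Write $N=b_1\cdots b_r$ for the number of entries in the table.

A \emph{timing} assigns distinct positive numbers, called times, to the pairs $(j,s)\in[n]\times\Sigma$.
The time of an assignment of tokens to a set of positions is the least time among its pairs.
A block is \emph{active} if at least one of its fillings has a smaller time than the fixed part.
Given a family $\calS$ of subsets of $[r]$, a frame is \emph{bad} for a timing if $B_0$ is active and $\{i\in[r]:B_i\text{ is active}\}\notin\calS$.
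Define
\[
\Gamma(\calS)=\sum_{S\in\calS}\prod_{i\in S}b_i .
\]

\begin{lemma}\label{lem:frame}
Consider a random lookup frame in which $r,b_1,\dots,b_r$ and the last token are not random.
Suppose that, for every timing, the frame is bad with probability at most $\beta$.
Then every one-layer transformer that solves the task satisfies
\begin{equation}\label{eq:alternatives}
h4^p\ge\frac1{2\beta}
\qquad\text{or}\qquad
\log(h4^p)+r+2\ge\frac{N}{m\,\Gamma(\calS)} .
\end{equation}
\end{lemma}

\begin{proof}
Assume that $h4^p<1/(2\beta)$.
For head $t$, draw a random timing in which the times $T_t(j,s)$ are independent and exponentially distributed with rates $\exp\langle Q_t(n,\sigma_n),K_t(j,s)\rangle$.
On input $\sigma$, call the pair $(j,\sigma_j)$ with the least time the \emph{winner}, and let $W_t(\sigma)$ be its value vector.
The probability that an exponential variable is the least of several independent ones is proportional to its rate.
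So position $j$ wins with probability equal to its attention weight, and
\[
Z_n=\sum_{t=1}^h\E\,W_t(\sigma).
\]

The distribution of $T_t$ does not depend on the frame.
By averaging, we can therefore fix a frame for which
\[
\sum_{t=1}^h\Pr(\text{the frame is bad for }T_t)\le h\beta\le\tfrac12\,4^{-p}.
\]
Let $S_t\subseteq\{0,\dots,r\}$ index the blocks that are active under $T_t$.
This set does not depend on $(x,A)$.
An inactive block never contains the winner, so for a given timing, $W_t(\sigma(x,A))$ depends only on the fillings of the active blocks.
Hence the functions
\begin{align*}
G(x)&=\sum_{t=1}^h\E\bigl[W_t(\sigma(x,A))\,\ind{0\notin S_t}\bigr],\\
F_S(x_S,A)&=\sum_{t=1}^h\E\bigl[W_t(\sigma(x,A))\,\ind{S_t=S\cup\{0\}}\bigr]\qquad(S\in\calS)
\end{align*}
depend only on the arguments shown, where $x_S=(x_i)_{i\in S}$.
They account for all timings except those for which the frame is bad, so
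\[
\Bigl\|Z_n-G(x)-\sum_{S\in\calS}F_S(x_S,A)\Bigr\|_\infty\le2^p\cdot\tfrac12\,4^{-p}=2^{-p-1}.
\]

Obtain $\hat F_S$ by rounding each coordinate of $F_S$ to a nearest multiple of $2^{-p-r}$.
As $|\calS|\le2^r$, this adds an error of at most $2^{-p-1}$.
By the definition of precision,
\[
A(x)=\psi\Bigl(n,\sigma_n,G(x)+\sum_{S\in\calS}\hat F_S(x_S,A)\Bigr)\qquad\text{for all $x$ and $A$}.
\]
Thus $A$ is determined by the list of the $\Gamma(\calS)$ vectors $\hat F_S(x_S,A)$.
Each coordinate lies in $[-h2^p,h2^p]$, and so takes at most $4h2^{2p+r}$ values.
There are $2^N$ tables, which gives $N\le m\,\Gamma(\calS)\,(\log(h4^p)+r+2)$.
\end{proof}

We bound $\beta$ by hiding each block among randomly filled decoys, using the following observation.

\begin{lemma}\label{lem:symmetry}
Draw $g\in[L]$ and labels $c_1,\dots,c_L\in[b]$ uniformly and independently.
For each $c\in[b]$, let $E(c)$ be an event determined by $g$ and $(c_{g'})_{g'\ne g}$.
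Suppose that, for every choice of the labels, $E(c_g)$ holds for at most one value of $g$.
Then $\Pr(E(c)\text{ holds for some }c)\le b/L$.
\end{lemma}

\begin{proof}
Given $g$ and the other labels, $c_g$ is uniform.
So $\sum_c\Pr(E(c))=b\Pr(E(c_g))\le b/L$.
\end{proof}

\subsection{A random frame for $k$-hop}

In our frame, the first $k-1$ hops descend a tree, and the last hop reads a bit stored at the leaf.
There is one obstacle to hiding these hops among decoys.
A copy of the token being sought would intercept the current hop if placed to the right of the intended occurrence.
A copy of the token being read would intercept the next hop if placed to the left.
Each kind of decoy can therefore be used on one side only.
Lemma~\ref{lem:active} shows that this is enough.

Fix integers $a\ge1$ and $b_1,\dots,b_{k-1}\ge2$, and put $b_k=2$.
The levels of the tree are the disjoint sets
\[
U_0=\{?\},\qquad U_i=U_{i-1}\times[a]\times[b_i]\quad(1\le i<k).
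\]
Let $N=|U_{k-1}|$.
We use the nodes of the tree and $0,1,\#$ as tokens, which takes at most $2N+2$ symbols.
Assume that
\[
\rho:=\frac{8kaN}{n-1}\le1 .
\]

From left to right, the input consists of padding by $\#$, then \emph{segments} $k,k-1,\dots,1$, and then the token $?$.
Segment $i$ consists of $L_i$ \emph{groups}, numbered from left to right, and each group consists of $R_i$ \emph{slots}.
A slot is a pair of adjacent positions: a \emph{cue} followed by a \emph{reply}.
The slots of a group are indexed by $U_{i-1}\times[a]$ if $i<k$, and by $U_{k-1}$ if $i=k$.
Take $L_i=\lfloor(n-1)/(2kR_i)\rfloor$.
Since $R_i\le N$ and $\rho\le1$, we have $L_i\ge(n-1)/(4kR_i)$.
Since also $R_ib_i\le2N$,
\begin{equation}\label{eq:rho}
\frac{ab_i}{L_i}\le\rho\qquad\text{for all }i\in[k].
\end{equation}

For $i<k$, define two kinds of patterns on a group of segment $i$.
\begin{itemize}
\item \emph{Cue pattern} $y\in[a]$ puts $u$ in the cue of slot $(u,y)$ for every $u\in U_{i-1}$, and $\#$ in all other cues.
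\item \emph{Reply pattern} $z\in[b_i]$ puts $(u,y',z)$ in the reply of slot $(u,y')$, for every $u$ and $y'$.
\end{itemize}
For $i=k$, reply pattern $z\in\{0,1\}$ puts $z$ in every reply of the group.

In each segment $i$, choose a \emph{live group} $g_i\in[L_i]$.
For every group $g$, choose a reply label $z_{i,g}$ and, if $i<k$, a cue label $y_{i,g}$.
All choices are uniform and independent.
They determine the frame as follows.
\begin{itemize}
\item Let $i<k$.
A group $g<g_i$ holds cue pattern $y_{i,g}$ and has $\#$ in its replies.
A group $g>g_i$ holds reply pattern $z_{i,g}$ and has $\#$ in its cues.
The cues of the live group form a block whose fillings are the $a$ cue patterns; if $a=1$, they belong to the fixed part instead.
The replies of the live group form a block whose fillings are the $b_i$ reply patterns.
\item In segment $k$, a group $g\ne g_k$ holds reply pattern $z_{k,g}$ and has $\#$ in its cues.
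In the live group, slot $u$ has cue $u$ and reply $A(u)$.
These replies form $B_0$.
\end{itemize}

To check that this is a lookup frame, fill the live group of each segment $i<k$ with patterns $y_i$ and $z_i$.
Put $u_0={?}$ and $u_i=(u_{i-1},y_i,z_i)$.
The rightmost previous occurrence of the final $?$ is in the live group of segment $1$, so the first hop lands on the reply $u_1$ in that group.
For $1\le i<k$, the token $u_i$ occurs at most once per group, and only as a reply in groups $g\ge g_i$ of segment $i$, or as a cue in groups $g\le g_{i+1}$ of segment $i+1$.
From the live reply $u_i$, the next hop therefore finds the live cue $u_i$ in segment $i+1$ and lands on its reply.
The last hop lands on $A(u_{k-1})$, and the leaf $u_{k-1}$ is just the list of indices $(y_i,z_i)_{i<k}$, as required.

\begin{lemma}\label{lem:active}
For every timing, the random frame has the following properties.
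\begin{enumerate}
\item[(a)] For nonempty $I\subseteq[k-1]$, the probability that $B_0$ and the reply blocks of all segments in $I$ are active is at most $|I|\rho^{|I|}$.
\item[(b)] If $a\ge2$, the probability that all blocks are active is at most $\rho^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa_i(g,y)$ and $\nu_i(g,z)$ be the times of cue pattern $y$ and reply pattern $z$ in group $g$ of segment $i$.
These numbers are not random.

Every pair used in a filling of $B_0$ belongs to one of the two reply patterns of that group.
So if $B_0$ is active, the following event $E_k$ occurs:
\[
\text{for some }z,\qquad\nu_k(g_k,z)<\nu_k(g,z_{k,g})\quad\text{for all }g\ne g_k .
\]
Only one group can minimize $\nu_k(g,z_{k,g})$, so Lemma~\ref{lem:symmetry} and~\eqref{eq:rho} give $\Pr(E_k)\le\rho$.
This event depends only on the choices in segment $k$.

(a) For $i<k$, let $\theta_i=\min_{g>g_i}\nu_i(g,z_{i,g})$, with $\min\emptyset=\infty$.
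For a fixed $\theta\in(0,\infty]$, let $E_i(\theta)$ be the event that
\[
\text{for some }z,\qquad\nu_i(g_i,z)<\theta\le\theta_i .
\]
With $z=z_{i,g_i}$, these inequalities say that $g_i$ is the rightmost group $g$ with $\nu_i(g,z_{i,g})<\theta$.
Hence $\Pr(E_i(\theta))\le b_i/L_i\le\rho$ by Lemma~\ref{lem:symmetry}.

Suppose that the reply blocks in $I$ are all active, and let $i^*$ minimize $\theta_i$ over $I$.
The time of the fixed part is at most $\theta_{i^*}$, so $E_i(\theta_{i^*})$ occurs for every $i\in I\setminus\{i^*\}$.
Now fix a candidate $i^*\in I$ and condition only on the choices in segment $i^*$.
The $|I|$ events $E_k$ and $E_i(\theta_{i^*})$, for $i\in I\setminus\{i^*\}$, are then independent, and each has probability at most $\rho$.
A union bound over $i^*$ proves (a).

(b) If both blocks of segment $i<k$ are active, then for some $(y,z)$,
\begin{equation}\label{eq:cross}
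\kappa_i(g_i,y)<\nu_i(g,z_{i,g})\ \text{ for all }g>g_i,
\qquad
\nu_i(g_i,z)<\kappa_i(g,y_{i,g})\ \text{ for all }g<g_i .
\end{equation}
Two groups $g<g'$ cannot both satisfy~\eqref{eq:cross} in the role of $g_i$, with their own labels as $(y,z)$.
Indeed, $g$ would require $\kappa_i(g,y_{i,g})<\nu_i(g',z_{i,g'})$, and $g'$ would require the opposite.
Lemma~\ref{lem:symmetry}, applied to pairs of labels, bounds the probability of this event by $ab_i/L_i\le\rho$.
These $k-1$ events and $E_k$ concern different segments, so they are independent.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H$ be the binary entropy function, and choose $\delta\in(0,1/2)$ with
\begin{equation}\label{eq:delta}
H(\delta)+2\delta\le\epsilon/4 .
\end{equation}
Take $a=1$, so that there are $r=k-1$ blocks besides $B_0$.
Let $\ell=\lfloor(1-\epsilon/2)\log n\rfloor$, which is at least $r$.
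Write $\ell=\ell_1+\dots+\ell_r$ with integers $1\le\ell_i\le2\ell/r$, and set $b_i=2^{\ell_i}$.
Then $\frac12n^{1-\epsilon/2}\le N\le n^{1-\epsilon/2}$.
For large $n$, we have $2N+2\le n$ and $r\rho\le n^{-\epsilon/4}$, so the frame is defined.

Let $\calS$ consist of the subsets of $[r]$ of size at most $\delta r$.
There are at most $2^{H(\delta)r}$ of them, so
\[
\Gamma(\calS)\le2^{H(\delta)r}\,2^{2\delta\ell}\le n^{\epsilon/4}.
\]
Let $d=\lfloor\delta r\rfloor+1$, and note that $\delta k/2\le d\le r$.
In a bad frame, $B_0$ and at least $d$ reply blocks are active.
By Lemma~\ref{lem:active}(a), this has probability at most
\[
\binom rd\,d\rho^d\le(r\rho)^d\le n^{-\epsilon\delta k/8}.
\]
Lemma~\ref{lem:frame} now gives
\[
h4^p\ge\tfrac12n^{\epsilon\delta k/8}
\qquad\text{or}\qquad
\log(h4^p)\ge\tfrac12n^{\epsilon/4}-r-2 .
\]
For large $n$, each alternative implies $h4^p\ge n^{\epsilon\delta k/16}$.
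\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $b=\lceil4^kkm\log n\rceil$, so that $16k\le b\le D/2$.
We may assume that $h4^p\le n^k$ and $b^{2k}\le n$, since otherwise there is nothing to prove.
Take $a=b_1=\dots=b_{k-1}=b$.
Besides $B_0$, there are $r=2k-2$ blocks with $b$ fillings each, and $N=b^r$.
The frame is defined, because $2N+2\le D^{2k}$ and
\[
\rho=\frac{8kb^{2k-1}}{n-1}\le\frac{b^{2k}}n\le1 .
\]
Let $\calS$ consist of all proper subsets of $[r]$.
By Lemma~\ref{lem:active}(b), we can take $\beta=\rho^k$.
Also $\Gamma(\calS)\le2^rb^{r-1}$, so
\[
\frac N{m\,\Gamma(\calS)}\ge\frac b{2^rm}\ge4k\log n>k\log n+2k\ge\log(h4^p)+r+2 .
\]
The first alternative in~\eqref{eq:alternatives} must therefore hold, and
\[
h4^p\ge\frac1{2\rho^k}\ge\frac{n^k}{2b^{2k^2}}\ge\frac{n^k}{D^{2k^2}} .\qedhere
\]
\end{proof}

\section{Number of heads needed to replace a second layer}

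Let $r=\lfloor\log(n/2)\rfloor$, $N=2^r$, and $L=\lfloor(n-1-N)/r\rfloor$.
Read a string in $\{0,1\}^n$ as a table $A\colon\{0,1\}^r\to\{0,1\}$, followed by $r$ segments of length $L$, followed by at least one ignored bit.
Let $w_i$ be the number of ones in segment $i$.
The function of \citet{andreev1987} is
\[
A(w_1\bmod2,\dots,w_r\bmod2),
\]
and we ask for this bit as the $n$-th output.
In a \emph{two-layer} transformer, the query, key, and value functions of the second layer also receive the output of the first layer at their own position.

\begin{theorem}\label{thm:depth}
Fix $\epsilon\in(0,1)$, and let $n$ be sufficiently large.
\begin{enumerate}
\item[(a)] Every one-layer transformer with $m\le n^{1-\epsilon}$ that computes Andreev's function has $h4^p\ge n^{\Omega(\log n)}$.
\item[(b)] One layer with $m=1$ computes it with $h=n^{O(\log n)}$ and $p=2$, and also with $h=O(n^2\log n)$ and $p=O(\log^2n)$.
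\item[(c)] Two layers compute it with one head each, $m=O(\log n)$, and $p=O(\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (b) and (c) are proved in Appendix~\ref{sec:constructions}.
For (a), let $B_0$ be the table, and let $B_i$ be a uniformly random position of segment $i$, with fillings $0$ and $1$.
Fix the other positions of the segments to independent uniform bits, and the ignored positions to $0$.
The fillings $x\in\{0,1\}^r$ correspond bijectively to the table entries, so after reindexing the table, this is a lookup frame.

Fix a timing.
If $B_i$ is active, then one of its two fillings has a smaller time than the rest of segment $i$.
The latter events are independent across segments, and each has probability at most $2/L$ by Lemma~\ref{lem:symmetry}.
Take $\delta$ as in~\eqref{eq:delta}, and let $\calS$ consist of the sets of size at most $\delta r$.
Then $\Gamma(\calS)\le2^{(H(\delta)+\delta)r}\le n^{\epsilon/4}$, and we can take
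\[
\beta=2^r(2/L)^{\delta r}=n^{-\Omega(\log n)} .
\]
Since $N/(m\,\Gamma(\calS))\ge n^{3\epsilon/4}/4$, each alternative in~\eqref{eq:alternatives} implies (a).
\end{proof}

A lower bound beyond quasipolynomial size in this model would imply a circuit lower bound.
Every function in $\mathsf{ACC}^0$ is a function of the sum of $2^{(\log n)^{O(1)}}$ conjunctions~\citep{beigel1994}, and one head computes a conjunction (Appendix~\ref{sec:constructions}).
So every such function has a one-layer transformer with $m=1$, $p=2$, and quasipolynomially many heads.

\appendix

\section{Construction details}\label{sec:constructions}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Identify $\Sigma$ with $[q]$.
We use one head for each choice of positions $n\ge j_1\ge\dots\ge j_k\ge2$ and tokens $s_0,\dots,s_k$.
The hops from $i$ start on the token $s_0$ and visit these positions and tokens exactly when the following conditions hold:
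\begin{enumerate}
\item[(i)] $\sigma_{j_l-1}=s_{l-1}$ and $\sigma_{j_l}=s_l$ for all $l\in[k]$, and $\sigma_j\ne s_{l-1}$ whenever $l\ge2$ and $j_l\le j<j_{l-1}$;
\item[(ii)] $\sigma_j\ne s_0$ whenever $j_1\le j<i$;
\item[(iii)] $\sigma_i=s_0$ and $i\ge j_1$.
\end{enumerate}
Each requirement in (i) concerns one position and does not involve $i$.
Call a pair $(j,s)$ \emph{forbidden} if $\sigma_j=s$ violates one of them.
Call $(j_1-1,s_0)$ the \emph{anchor}, provided that it is not forbidden.
The anchor has value $(s_k,0,0,0)$, and every other pair has value $0$.
With $\Lambda=\lceil\ln(8hqn)\rceil$, define
\begin{align*}
K(j,s)&=
\begin{cases}
(1,0,0,0)&\text{if $(j,s)$ is forbidden},\\
(0,0,0,1)&\text{if $(j,s)$ is the anchor},\\
(0,1,j,0)&\text{if $(j,s)$ is not forbidden, $s=s_0$, and $j\ge j_1$},\\
(-1,0,0,0)&\text{otherwise},
\end{cases}\\
Q(i,\sigma_i)&=
\begin{cases}
\Lambda\,(1,2i-1,-2,0)&\text{if (iii) holds},\\
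\Lambda\,(0,0,0,-1)&\text{otherwise}.
\end{cases}
\end{align*}
When (iii) holds, the four kinds of pairs have scores $\Lambda$, $0$, $\Lambda(2(i-j)-1)$, and $-\Lambda$.
If all three conditions hold, the anchor is present in the input, and its score exceeds every other score by at least $\Lambda$.
If some condition fails, then either no anchor is present, or another score exceeds that of the anchor by at least $\Lambda$.
So the first coordinate of the head's output is within $qne^{-\Lambda}\le1/(8h)$ of $s_k$ in the first case, and of $0$ in the second.

For each $i$, exactly one head satisfies the conditions if all $k$ hops are defined, and none does otherwise.
The decoder rounds the first coordinate of $Z_i$ to the nearest integer, and reads $0$ as $\bot$.
This tolerates a further error of $1/4\ge2^{-p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(b)]
Andreev's function is the parity of the integer
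\[
P=\sum_{u\in\{0,1\}^r}A(u)\prod_{i=1}^r(w_i+u_i+1),
\]
because the product is odd exactly when $u_i\equiv w_i\pmod2$ for all $i$.
It suffices to make $|Z_n-P|\le1/8$.
All heads have the scalar query $1$, and value $0$ except at the ignored position $n$.

For the first construction, we use one head per monomial, as do \citet{rajaraman2026}.
Expand $P$ as a sum of $h\le N(L+2)^r$ conjunctions of input bits, allowing repetitions.
The head for a conjunction has key $\Lambda$ at each pair that falsifies it, key $0$ and value $1$ at position $n$, and key $-\Lambda$ elsewhere.
It computes the conjunction to within $ne^{-\Lambda}$, so $\Lambda=\lceil\ln(8hn)\rceil$ suffices.

For the second construction, note that each summand of $P$ is a product of $d=r+1$ affine functions $f_1,\dots,f_d$ with nonnegative coefficients.
By inclusion--exclusion,
\[
f_1\cdots f_d=\frac1{d!}\sum_{T\subseteq[d]}(-1)^{d-|T|}\Bigl(\sum_{i\in T}f_i\Bigr)^d .
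\]
So it is enough to approximate $N2^d$ powers $f^d$, each to within $n^{-3}$.
Here $f=c_0+\sum_jc_j\sigma_j$ has nonnegative coefficients, $c_n=0$, and $0\le f\le1+r(L+2)\le n$.

For any $\xi\ge0$ and $\gamma\in\R$, one head computes $\gamma/(1+\xi f)$ exactly.
Give the pair $(j,s)$ the key $\ln((1+\xi c_0)/n+\xi c_js)$, and give position $n$ the value $\gamma n/(1+\xi c_0)$.

Let $J=3d+2$ and $\eta=n^{-3}$.
For $0\le t\le J$, let $\lambda_t$ be the coefficient of $X^d$ in the Lagrange polynomial $\prod_{v\in\{0,\dots,J\}\setminus\{t\}}(X-v)/(t-v)$.
Then
\[
\sum_{t=0}^J\lambda_tt^j=\ind{j=d}\quad(0\le j\le J),
\qquad
|\lambda_t|\le\frac{\prod_{v\ne t}(1+v)}{t!\,(J-t)!}=\binom{J+1}{t+1}.
\]
For $y\ge0$, we have $|1/(1+y)-\sum_{j=0}^J(-y)^j|\le y^{J+1}$.
Since $2J\le n$ for large $n$, it follows that
\[
\Bigl|f^d-(-\eta)^{-d}\sum_{t=0}^J\frac{\lambda_t}{1+t\eta f}\Bigr|
\le\eta^{-d}(2J\eta n)^{J+1}\le n^{3d-J-1}=n^{-3}.
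\]
This uses $N2^d(J+1)=O(n^2\log n)$ heads, with values of magnitude at most $2^{J+1}n^{3d+1}=2^{O(\log^2n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(c)]
The first head attends uniformly.
Its value at a position $j$ of segment $i$ is $n\sigma_j$ times the $i$-th unit vector, and its other values are $0$.
Its output is $(w_1,\dots,w_r)$.
After rounding to integers, this determines the position $j^*$ of the required table entry.
The second head has query $\Lambda(2j^*,-1)$, keys $(j,j^2)$, and values $\sigma_j$, where $\Lambda=\lceil\ln(8n)\rceil$.
Its scores are $\Lambda((j^*)^2-(j-j^*)^2)$, so its output is within $1/8$ of $\sigma_{j^*}$.
\end{proof}

\end{document}
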